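# Bounded Swap Regret for Most Discretizations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A forecaster restricted to multiples of $\epsilon$ can achieve discretized calibration error $\tilde O(\max(\sqrt{\epsilon T},T^{1/3}))$, and at any one spacing an adversary can force growth of order $\sqrt T$. We ask at how many spacings the same adversary can do so. We give a single forecaster whose rounded predictions, for a $1-\delta$ fraction of the spacings at each scale, have error $\tilde O(1/(\epsilon\delta))$. This bound does not depend on $T$, even logarithmically.

The same holds for swap regret in general. Suppose each of $n$ actions receives a one-time random bonus of size $\sigma$, hidden from the adversary. Then swap regret in the perturbed game is $\tilde O(n/(\sigma\delta))$ with probability $1-\delta$, and the dependence on each parameter is optimal up to logarithms. In $d$-dimensional structured games the bound is $\tilde O_d(\sigma^{-(d+1)/2}/\delta)$, independent of both $n$ and $T$. We also obtain bounded swap regret for strongly convex losses on a jittered grid in every dimension.

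## 1 Introduction

Swap regret measures what a learner could have gained by replacing each action, wherever it was played, with another. It links calibrated forecasting to correlated equilibrium [FV97]. With $n$ actions it can be held to $\tilde O(\sqrt{nT})$ over $T$ rounds [BM07], and much recent work improves the dependence on $n$. Fishelson, Kleinberg, Okoroafor, Paes Leme, Schneider and Teng [FKO+25] do so by exploiting the geometry of the actions, in low-dimensional games and in forecasting on a grid.

For a fixed finite action set, all of these bounds grow at least like $\sqrt T$, because the adversary can randomize so that two actions tie. To do this it must locate the tie to within about $T^{-1/2}$. The weather presumably does not know a newspaper's rounding thresholds that precisely. It may still drift, however, and spend time near every possible threshold in turn. Drifting sequences of this kind give the polynomial lower bounds for calibration [QV21, DDF+25].

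**Question 1.** *Can one adversary make the discretized calibration error grow with $T$ for a constant fraction of all grid spacings? Can it make swap regret grow in a game whose payoffs it knows only approximately?*

We show that the answer to both questions is no. Call a regret **$W$-bounded** if, for every horizon $T$ and every $\delta\in(0,1)$, it is
$$O\!\left(\frac W\delta\log^2\frac{2W}\delta\right)\quad\text{with probability at least }1-\delta,$$
and its expectation is $O(W\log^2(2WT))$. The implied constants are absolute, and the algorithm is told neither $T$ nor $\delta$. Table 1 summarizes our results.

| Setting | Known worst-case bound | Hidden randomness | Our $W$ |
|---|---|---|---|
| discretized calibration | $\tilde O(\sqrt{\epsilon T}+T^{1/3})$ | the spacing $\epsilon$ | $1/\epsilon$ |
| $n$ actions | $\tilde O(\sqrt{nT})$ | bonuses of size $\sigma$ | $n/\sigma$ |
| structured games | $\tilde O(T^{(d+1)/(d+3)})$ | bonuses of size $\sigma$ | $\sigma^{-(d+1)/2}$ |
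| squared loss on a grid in $\mathbb R^d$ | $\tilde O(\sqrt{\epsilon^{-d}T})$ | jitter of size $\epsilon/4$ | $\epsilon^{-d}$ |
| strongly convex losses on that grid | $\tilde O(\sqrt{\epsilon^{-d}T})$ | jitter of size $\epsilon/4$ | $\epsilon^{-3d/2-1}$ |

*Table 1. The known bounds are from [BM07, FKO+25]. Factors depending on $d$ and on the Lipschitz and convexity constants are omitted.*

### 1.1 Discretized calibration at most spacings

Let $K_\epsilon=\epsilon\mathbb Z\cap[0,1]$. For announcements $x_t\in K_\epsilon$ and outcomes $y_t\in\{0,1\}$, the discretized calibration error is
$$\mathsf{Cal}_\epsilon=\max_{\phi:K_\epsilon\to K_\epsilon}\sum_{t=1}^T\big[(x_t-y_t)^2-(\phi(x_t)-y_t)^2\big].$$
This is the swap regret analyzed in [FKO+25], here evaluated on the realized announcements.

**Theorem 1 (Discretized calibration).** *There is a randomized forecaster $p_t\in[0,1]$ with the following property, against any adversary that adapts to its past forecasts. Fix any $\epsilon_0\le1/2$, draw $\epsilon$ uniformly from $[\epsilon_0,2\epsilon_0]$ independently of the play, and let $x_t$ be the point of $K_\epsilon$ nearest to $p_t$. Then $\mathsf{Cal}_\epsilon$ is $O(1/\epsilon_0)$-bounded.*

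*Moreover, with probability $1-\delta$, every value announced more than $\tilde O(\epsilon_0^{-4}\delta^{-2})$ times is the grid point nearest to the empirical frequency on its rounds.*

The logarithms in the last statement do not involve $T$. That statement also gives a horizon-free bound on the alternative formula $\sum_xN_x(x-[\bar y_x]_\epsilon)^2$ with which [FKO+25] introduce the measure. Here $N_x$ counts the announcements of $x$, and $[\bar y_x]_\epsilon$ is their rounded empirical frequency.

### 1.2 Perturbed games

Give each action $a$ an independent bonus $\xi_a$, drawn once and paid whenever $a$ is played. Regret is measured in the resulting game.

**Theorem 2 (Games).** *Let $0<\sigma\le1$. There are learners with the following guarantees against every oblivious adversary.*

*(a) With $n$ actions, losses in $[0,1]$, and bonuses of density at most $1/\sigma$, the swap regret is $O(n/\sigma)$-bounded.*

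*(b) In a $d$-dimensional structured game with any finite number of actions, and exponential bonuses of mean $\sigma$, the swap regret is $O(3^d\sigma^{-(d+1)/2})$-bounded.*

Against oblivious adversaries, these statements contain the corresponding worst-case rates of Table 1. A learner in an unperturbed game can invent the bonuses at a cost of at most $T\max_a\xi_a$. In (a), taking $\sigma=\sqrt{n/T}$ gives expected regret $\tilde O(\sqrt{nT})$. In (b), passing to a $1/T$-net of the actions and taking $\sigma=T^{-2/(d+3)}$ gives $\tilde O_d(T^{(d+1)/(d+3)})$.

### 1.3 Jittered grids and lower bounds

The discretized algorithm of [FKO+25] uses a lossless rounding that is special to $d=1$, and they leave higher dimensions open. Our method needs no such rounding.

**Theorem 3 (Informal version of Theorem 9).** *Move each point of a $d$-dimensional $\epsilon$-grid at random by up to $\sigma$. For Lipschitz, strongly convex losses, swap regret on the resulting set is $\epsilon^{-O(d)}/\sigma$-bounded.*

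The tail $1/\delta$ cannot be improved beyond logarithms, and the expectation cannot be bounded.

**Theorem 4 (Lower bounds).** *There are absolute constants $c,C>0$ such that each bound below is forced by an oblivious adversary, even against a learner that knows $\epsilon$ or the bonuses.*

*(a) In Theorem 1, if $\epsilon_0\le1/8$ and $R=\epsilon_0\sqrt T\ge C$, then $\Pr[\mathsf{Cal}_\epsilon\ge cR]\ge c/R$.*

*(b) With two actions, bonuses uniform on $[0,\sigma]$, $\sigma\le1$ and $T\ge C/\sigma^2$,*
$$\Pr[\mathsf{SwapReg}\ge c\sqrt T]\ge\frac c{\sigma\sqrt T},\qquad \mathbb E\,\mathsf{SwapReg}\ge\frac{c\log(\sigma^2T)}\sigma .$$

*(c) With $n\ge C$ actions, the same bonuses and $\sigma\le c/\log^6n$, some horizon has $\mathbb E\,\mathsf{SwapReg}\ge cn/(\sigma\log^{12}n)$.*

Our upper bounds have two limits. The adversary must not see the rounded announcements or the actions played, since these reveal the ties. Also, the guarantee holds at each horizon separately, and the exceptional instances may change with $T$.

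**Algorithmic techniques.** Consider an agent who acts when $p_t>\theta$. She acts on $N(\theta)$ rounds, and the forecasts promise her a total advantage $F(\theta)=\sum_t(p_t-\theta)_+$. If the forecasts are unbiased on these rounds, her regret for acting is at most about $\sqrt{N(\theta)}-F(\theta)$.

The forecasts do not depend on $\theta$, so $N=-F'$. Regret $R$ therefore requires $|F'|\ge(F+R)^2$. A nonnegative monotone function can satisfy this inequality only on a set of measure $\int_0^\infty dF/(F+R)^2=1/R$, however many rounds there are.

To use this observation, we make the forecasts unbiased for most instances at once, with no union bound over time. In each application we then find a direction in which the instance can be varied so that $F$ is monotone.

### 1.4 Related work

**Swap regret.** Hu, Schneider and Wu [HSW26] obtain $\tilde O(\sqrt T)$ swap regret for convex losses on an interval, answering a question of [FKO+25]. The rate $\sqrt{nT}$ is optimal up to logarithms even against oblivious adversaries [DDFG24]. So obliviousness alone does not account for Theorem 2.

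**Calibration.** The closest line of work forecasts for best-responding agents by controlling bias on their best-response regions [NRRX25, RS24]. It gives $\tilde O(\sqrt T)$ swap regret for all agents with binary outcomes [HW24], and for all agents with a given number of actions in higher dimensions [RDK+26]. We use this framework, together with the idea of [HW24] that a forecast's margin absorbs bias. Our forecaster is an instance of defensive forecasting [VS05], with a mixture over learning rates as in [KvE15]. The new step is to vary the instance while holding the forecasts fixed. The differential inequality we then use is a form of Borel's growth lemma [Bor97].

**Smoothed analysis.** Smoothed online learning [RST11, HRS21] perturbs the adversary's move in every round, whereas our outcomes are arbitrary. Follow the Perturbed Leader [KV05] uses noise as an algorithmic device, and we borrow its shift argument for exponential variables.

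Squared loss is a mixture of threshold losses [Sch89], so logarithmic *external* regret averaged over thresholds follows from classical results. The analogous route to swap regret passes through $\ell_2$-calibration, which must grow polynomially (Appendix B).

## 2 Preliminaries

### 2.1 Instances and forecasts

The outcome set $\mathcal Y$ is a compact convex subset of a normed space. An *instance* $\omega$ consists of finitely many actions $a$, each with an affine loss $\ell_a:\mathcal Y\to\mathbb R$. Write $\Delta_{ab}=\ell_b-\ell_a$. Let $\mathrm{br}(y)$ minimize $\ell_a(y)$, with ties broken in a fixed order. Each instance comes with:

- numbers $D_{ab}\le4$ such that $|\Delta_{ab}(y)-\Delta_{ab}(y')|\le D_{ab}$ for all $y,y'$;
- a set $A$ of actions containing $\mathrm{br}(y)$ for every $y$. By default $A$ contains all actions.

These data are measurable in $\omega$, and all $\Delta_{ab}$ share a Lipschitz constant $B$.

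An instance $\omega\sim\pi$ is drawn at the start. In round $t$ the forecaster chooses a distribution on $\mathcal Y$. The adversary sees it and all earlier forecasts, and chooses $y_t\in\mathcal Y$. The forecast $p_t$ is then drawn, and the learner plays $a_t=\mathrm{br}(p_t)$. Neither the forecaster nor the adversary sees $\omega$ or the $a_t$. Thus $\omega$ is independent of the transcript $(p_t,y_t)_{t\le T}$.

In a *$d$-dimensional structured game*, action $a$ earns $\langle v_a,y\rangle$, where $v_a$ and $y$ lie in the unit ball of $\mathbb R^d$.

### 2.2 Swap regret

Define the count, the slack and the bias by
$$N_a=\#\{t:a_t=a\},\qquad F_{ab}=\sum_{t:a_t=a}\Delta_{ab}(p_t),\qquad Z_{ab}=\sum_{t:a_t=a}\big(\Delta_{ab}(p_t)-\Delta_{ab}(y_t)\big).$$
Every term of $F_{ab}$ is nonnegative. If $N_a>0$, let $\bar y_a$ be the mean outcome on the rounds of $a$. The best replacement for $a$ is $b=\mathrm{br}(\bar y_a)\in A$, and
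$$\mathsf{SwapReg}=\sum_{a:N_a>0}\mathsf{Reg}_a,\qquad \mathsf{Reg}_a=Z_{ab}-F_{ab}\in[0,4N_a].$$

## 3 Algorithmic Template: Forecasting for a Random Instance

The forecaster is given a prior $\pi_0$ on instances. For $a,b\in A$ and integers $j\ge0$, use the first $t$ rounds to define
$$m_{abj}(t)=\frac{2^{-j-1}}{|A|^2}\exp\!\Big(2^{-j}Z_{ab}-\tfrac12\,4^{-j}D_{ab}^2N_a\Big),\qquad M_t=\sum_{a,b,j}m_{abj}(t),\qquad \bar M_t=\mathbb E_{\omega\sim\pi_0}M_t.$$
Let $\chi(c)=e^{-c^2/2}\sinh(c)/c\in(0,1]$, with $\chi(0)=1$.

> **Algorithm 1.** In round $t$:
> 1. Writing $a=\mathrm{br}(p)$, set
> $$G_t(p,y)=\frac1{\bar M_{t-1}}\,\mathbb E_{\omega\sim\pi_0}\sum_{b,j}m_{abj}(t-1)\,2^{-j}\chi(2^{-j}D_{ab})\big(\Delta_{ab}(p)-\Delta_{ab}(y)\big).$$
> 2. Draw $p_t$ from a finitely supported distribution with $\mathbb E_p\,G_t(p,y)\le1/(4t^2)$ for all $y\in\mathcal Y$.

For a parameter $\Lambda\ge1$ and $x,R\ge2$, put
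$$\psi(x)=\frac{x^2}{16(\Lambda+\log_2x)},\qquad I(R)=\int_R^\infty\frac{dx}{\psi(x)}=\frac{16(\Lambda+\log_2(eR))}{R}.$$
The function $x/\psi(x)$ is decreasing. Hence $\psi$ is increasing, and
$$x/\psi(x)\le I(R)\quad\text{for }x\ge R.\tag{1}$$

**Definition.** Action $a$ is *$R$-exposed* to $b\ne a$ if $D_{ab}^2N_a\ge\psi(F_{ab}+R)$. It is *$R$-exposed* if this holds for some $b$. A distribution $\pi$ has *exposure at most $W$* if:

- $\mathbb E|A|\le W$; and
- for every fixed forecast sequence and all $\Lambda\ge1$ and $R\ge2$, the expected number of $R$-exposed actions is at most $W\,I(R)$.

Exposure involves neither the outcomes nor the algorithm.

**Theorem 5.** *Suppose $\pi$ has exposure at most $W$, and $\pi\le W\pi_0$ as measures. Under Algorithm 1 the swap regret is $W$-bounded. Moreover, with probability $1-\delta$, every played action $a$ with $b=\mathrm{br}(\bar y_a)\ne a$ satisfies*
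$$D_{ab}^2N_a=O\big((W/\delta)^2\log^2(2W/\delta)\big).$$

Appendix A gives the proof and an efficient implementation. We take $\pi_0=\pi$ except in Section 4. Two lemmas will bound exposure in all the applications.

**Lemma 6 (Growth).** *Let $F\ge0$ be monotone on an interval $J$, and let $N\ge0$ satisfy $|F'|\ge cN$ almost everywhere, where $c>0$. Then $\int_JN/\psi(F+R)\le I(R)/c$.*

*Proof.* The function $I(F+R)$ is monotone with values in $[0,I(R)]$. Its derivative has absolute value $|F'|/\psi(F+R)$ almost everywhere. The integral of this quantity is at most the total variation. ∎

**Lemma 7 (Close calls).** *Let $a$ be $R$-exposed to $b$, and let $D\ge D_{ab}$. Call round $t$ close if $a_t=a$ and $\Delta_{ab}(p_t)<D^2/16$. If there are $N'$ close rounds, then*
$$1\le16I(R)+D^2N'/\psi(F_{ab}+R).$$

*Proof.* The other rounds of $a$ give $D^2(N_a-N')\le16F_{ab}$. So $\psi(F_{ab}+R)\le16F_{ab}+D^2N'$. Divide by the left side and use (1). ∎

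## 4 Discretized Calibration

*Proof of Theorem 1.* Take $\mathcal Y=[0,1]$ and $\omega=\epsilon$. Action $i$ is the point $i\epsilon$, with $\ell_i(y)=(i\epsilon)^2-2i\epsilon y$ and $D_{ik}=2|i-k|\epsilon$. Let $\pi_0$ be uniform on $(0,1]$, so that the forecaster does not depend on $\epsilon_0$. Then $\pi\le\pi_0/\epsilon_0$.

Fix the forecasts and an index $i$. Let $\theta=(i+\frac12)\epsilon$. Suppose $i$ is played at $p$ and $i+m$ is an action, where $m\ge1$. Then $p\le\theta$ and
$$\Delta_{i,i+m}(p)=m(m-1)\epsilon^2+2m\epsilon(\theta-p).$$
Apply Lemma 7 with $D=2m\epsilon$. For $m\ge2$ no round is close. For $m=1$ a close round has $\theta-p_t<\epsilon/8\le\epsilon_0/4$.

The variable $\theta$ is uniform on an interval made of $4i+2$ windows of length $\epsilon_0/4$. Condition on a window $[u,u+\epsilon_0/4]$, let $u'=u-\epsilon_0/4$, and set
$$N(\theta)=\#\{t:u'\le p_t<\theta\},\qquad F(\theta)=2\epsilon_0\sum_{t:\,p_t\ge u'}(\theta-p_t)_+ .$$
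Throughout the window, $i\epsilon\le u'\le\theta-\epsilon_0/4$. So every counted round is rounded to $i\epsilon$, which gives $F\le F_{i,i+1}$. For almost every $\theta$, every close round is counted and $F'=2\epsilon_0N$. By Lemma 6, the conditional mean of $D^2N/\psi(F+R)$ is at most
$$16\epsilon_0^2\cdot\frac4{\epsilon_0}\cdot\frac{I(R)}{2\epsilon_0}=32I(R).$$

Smaller indices are handled by the mirror argument, with $\theta=(i-\frac12)\epsilon$ and $4i-2$ windows. By Lemma 7, action $i$ is $R$-exposed with probability at most $(16+32+32)I(R)$. There are at most $2/\epsilon_0$ indices, so the exposure is at most $160/\epsilon_0$. Both claims follow from Theorem 5, the second because $D_{ik}\ge2\epsilon_0$ for $i\ne k$. ∎

## 5 Perturbed Games

Fix the forecasts and all bonuses except $\xi_a$. Each round has a threshold $\theta_t$, independent of $\xi_a$, such that $a$ leads the best other action by $\xi_a-\theta_t$. Thus $F(\xi_a)=\sum_t(\xi_a-\theta_t)_+$ is at most $F_{ab}$ for every $b\ne a$, and $F'=N_a$ almost everywhere. Lemma 6 gives
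$$\big|\{\xi_a:\ a\text{ is $R$-exposed to some $b$ with }D_{ab}\le D\}\big|\le D^2I(R),\tag{2}$$
where $|\cdot|$ is Lebesgue measure.

*Proof of Theorem 2(a).* Take $\mathcal Y=[0,1]^n$, $\ell_a(y)=y_a-\xi_a$ and $D_{ab}=2$. By (2) the exposure is at most $4n/\sigma$. Apply Theorem 5. ∎

For structured games we must remove the factor $n$. Let $\mathcal Y$ be the unit ball, $\ell_a(y)=-\langle v_a,y\rangle-\xi_a$ and $D_{ab}=2\|v_a-v_b\|$. Let $A$ be the set of actions that are weakly optimal at some $y$.

Call $a$ *essential* if at some $y_a\in\mathcal Y$ it leads every other action by at least $\sigma$. Call it *$(r,h)$-essential* if, at such a $y_a$, some action $b(a)$ with $\|v_{b(a)}-v_a\|\ge r/2$ trails it by at most $3h$.

**Lemma 8 (Packing).** *For any bonuses, any $r>0$ and any $h\ge\sigma$, there are at most $3^d\sigma^{-d/2}$ essential actions and at most $32\cdot3^d\,(h/r)\,\sigma^{-(d+1)/2}$ actions that are $(r,h)$-essential.*

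*Proof.* We add to each point a direction in which it is optimal, as in polytope approximation [BI75].

For an $(r,h)$-essential action $a$, consider the mixtures $x=(1-\lambda)a+\lambda b(a)$ with $0\le\lambda\le\sigma/(8h)$, and write $v_x$ for their embeddings. Let $x'$ be such a mixture for another such action $a'$. At $y_a$, the mixture $x$ trails $a$ by at most $3\sigma/8$, while $x'$ trails $a$ by at least $7\sigma/8$. So $x$ beats $x'$ by at least $\sigma/2$ at $y_a$, and likewise $x'$ beats $x$ at $y_{a'}$. Adding the two inequalities cancels the bonuses:
$$\langle v_x-v_{x'},\,y_a-y_{a'}\rangle\ge\sigma,\qquad\text{hence}\qquad\|(v_x+y_a)-(v_{x'}+y_{a'})\|^2\ge4\sigma .$$

For each $a$, the points $v_x+y_a$ form a segment of length at least $r\sigma/(16h)$. The open $\sqrt\sigma$-neighborhoods of these segments are disjoint and lie in the ball of radius $3$. Each has volume at least $\frac{r\sigma}{16h}V_{d-1}\sigma^{(d-1)/2}$, where $V_k$ is the volume of the unit ball of $\mathbb R^k$. Since $V_d\le2V_{d-1}$, the second bound follows.

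For the first bound, take $\lambda=0$ and pack balls of radius $\sqrt\sigma$. ∎

*Proof of Theorem 2(b).* The bonus density $\varphi$ satisfies $\varphi(\xi+s)\ge e^{-s/\sigma}\varphi(\xi)$ for $s\ge0$. Raising the bonus of an action in $A$ by $\sigma$ makes it essential. Hence $\mathbb E|A|\le e\,3^d\sigma^{-d/2}$.

Fix the forecasts and a scale $r\in\{2,1,\frac12,\dots\}$. Put $m=4r^2I(R)$ and $h=\max(\sigma,m)$. Condition on all bonuses but $\xi_a$. Let $S$ be the set of values of $\xi_a$ at which $a$ is $R$-exposed to some $b$ with $r/2<\|v_b-v_a\|\le r$. By (2), $|S|\le m$.

At a point of $S$, exposure and (1) give
$$F_{ab}/N_a\le4r^2F_{ab}/\psi(F_{ab}+R)\le m.$$
So in some round $a$ is played and $b$ trails by at most $h$. It follows that $a$ is $(r,h)$-essential at every bonus in $S+[\sigma,2\sigma]$.

Let $q$ be the conditional probability that $a$ is $(r,h)$-essential. Shifting all of $S$ by $\sigma$ gives $q\ge e^{-1}\Pr[\xi_a\in S]$. Shifting one point of $S$ through $[\sigma,2\sigma]$ gives
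$$q\ge e^{-2}\sigma\sup_S\varphi\ge e^{-2}\sigma\Pr[\xi_a\in S]/m.$$
Together these yield $\Pr[\xi_a\in S]\le e^2q\,m/h$.

Average over the other bonuses and sum over $a$. By Lemma 8, the expected number of actions exposed at scale $r$ is at most
$$e^2\,\frac mh\cdot32\cdot3^d\,\frac hr\,\sigma^{-(d+1)/2}=128e^2\,3^d\,r\,\sigma^{-(d+1)/2}I(R).$$
The scales $r$ sum to $4$, so the exposure is $O(3^d\sigma^{-(d+1)/2})$. Apply Theorem 5. ∎

## 6 Discretized Swap Regret in Higher Dimensions

Let $1/\epsilon\ge2$ be an integer and let $0<\sigma\le\epsilon/4$. Divide $[0,1]^d$ into cubes of side $\epsilon$. For each cube $a$, draw $x_a$ independently and uniformly from the ball of radius $\sigma$ about its center. Both the learner and the swap functions are restricted to $K=\{x_a\}$.

**Theorem 9.** *For $L$-Lipschitz, $\alpha$-strongly convex losses on $[0,1]^d$ chosen independently of $K$, there is a learner for which $(\alpha/L^2)\,\mathsf{SwapReg}$ is $W$-bounded, with*
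$$W=2^{O(d)}\,\kappa^{d+2}\,\epsilon^{1-d}/\sigma .$$
*One may take $\kappa=3$ if $d=1$. One may take $\kappa=4\sqrt d$ for the calibration losses $\|x-y\|^2$ with $y\in[0,1]^d$. In all cases one may take $\kappa=4\big(2\sqrt d\,L/(\alpha\epsilon)\big)^{1/2}$.*

*Proof.* Multiply the losses by $\alpha/L^2$. This preserves $\kappa$ and makes $\alpha=L^2$. Let $\mathcal Y$ be the loss class, normalized by $f(0)=0$. It is convex and compact in the supremum norm.

Forecasts are now functions $f_t$, and $\ell_a(f)=f(x_a)$. Take $D_{ac}=2L\|x_a-x_c\|$. This is at most $4$, because comparing slopes along the diagonal gives $\alpha\sqrt d\le2L$. We use the following consequence of strong convexity, for a unit vector $u$:
$$\rho\mapsto\frac{f(x+\rho u)-f(x)}\rho-\frac{\alpha\rho}2\quad\text{is nondecreasing.}\tag{3}$$

*Distant points never tie.* We claim that if $x_a$ minimizes $f$ on $K$, then
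$$\rho=\|x_c-x_a\|\ge\kappa\epsilon\quad\Longrightarrow\quad f(x_c)-f(x_a)\ge\alpha\rho^2/4=D_{ac}^2/16.\tag{4}$$
For $d=1$, the neighbor of $x_a$ toward $x_c$ is within $3\epsilon/2$ and has no smaller loss. So (3) gives (4) with $\kappa=3$.

In general, let $x^*$ minimize $f$ on the cube, and write $f(x_a)-f(x^*)=\alpha s^2/2$ with $s\ge0$. Then $\|x_a-x^*\|\le s$. For $\rho\ge4s$,
$$f(x_c)-f(x_a)\ge\tfrac\alpha2\big((\rho-s)^2-s^2\big)\ge\alpha\rho^2/4 .$$
Some point of $K$ is within $\sqrt d\,\epsilon$ of $x^*$. Hence $\alpha s^2/2\le L\sqrt d\,\epsilon$ always, and $s\le\sqrt d\,\epsilon$ for the calibration losses. This proves (4).

*Splitting by the runner-up.* Fix the forecasts and all points except $x_a$. Let $b(t)$ be the best of the other points under $f_t$, which does not depend on $x_a$. Define
$$N^b(x)=\#\{t:b(t)=b,\ f_t(x)\le f_t(x_b)\},\qquad F^b(x)=\sum_{t:b(t)=b}\big(f_t(x_b)-f_t(x)\big)_+ .$$
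Then $F^b(x_a)\le F_{ac}$ for every $c\ne a$. Let $\mathcal B$ consist of the other cubes whose centers are within $(\kappa+1)\epsilon$ of the center of $a$, so that $|\mathcal B|\le(2\kappa+3)^d$. Put $D^2=4\alpha\kappa^2\epsilon^2$.

Suppose $a$ is $R$-exposed to $c$. If $\|x_c-x_a\|\ge\kappa\epsilon$, apply Lemma 7 with $D_{ac}$. By (4) no round is close. Otherwise apply Lemma 7 with $D$. In a close round $b(t)$ trails $a$ by less than $\alpha\kappa^2\epsilon^2/4$, so $b(t)\in\mathcal B$ by (4). In both cases
$$1\le16I(R)+D^2\sum_{b\in\mathcal B}\frac{N^b(x_a)}{\psi(F^b(x_a)+R)}.\tag{5}$$

*Integrating along rays.* Let $Q$ be the ball from which $x_a$ is drawn. On a ray $x=x_b+\rho u$, the points of $Q$ have $\rho\ge\epsilon/2$. By (3), $h_t(\rho)=(f_t(x_b)-f_t(x))/\rho$ decreases at rate at least $\alpha/2$.

Hence $F=\frac\epsilon2\sum_{t:b(t)=b}(h_t)_+$ is monotone in $\rho$. On $Q$ it satisfies $F\le F^b$, and $|F'|\ge\frac{\alpha\epsilon}4N^b$ almost everywhere. By Lemma 6, the integral of $N^b/\psi(F^b+R)$ along the part of the ray in $Q$ is at most $m=4I(R)/(\alpha\epsilon)$.

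Let $\rho_0\ge3\sigma$ be the distance from $x_b$ to the center of $Q$, and let $\Omega$ be the solid angle that $Q$ subtends at $x_b$. In polar coordinates, the integral over $Q$ is at most $m\Omega(\rho_0+\sigma)^{d-1}$. Every ray meeting $Q$ spends length at least $2\sigma$ in the concentric ball of radius $2\sigma$, so
$$2^d\operatorname{vol}(Q)\ge2\sigma\,\Omega\,(\rho_0-2\sigma)^{d-1}.$$
Since $\rho_0+\sigma\le4(\rho_0-2\sigma)$, the mean over $Q$ is at most $8^dm/\sigma$.

By (5), action $a$ is $R$-exposed with probability at most $16\big(1+8^d(2\kappa+3)^d\kappa^2\epsilon/\sigma\big)I(R)$. Sum over the $\epsilon^{-d}$ actions and apply Theorem 5. ∎

**Remark (no jitter).** If $\sigma=0$, the instance is deterministic and the adversary may be fully adaptive. The two cases above show that an $R$-exposed action has $1\le16I(R)+D^2N_a/\psi(R)$. By (6) in Appendix A with $w=4T\epsilon^{-d}$, with probability $1-1/T$ every action has $\mathsf{Reg}_a=\tilde O(1+D\sqrt{N_a})$. In the original units, Cauchy–Schwarz gives swap regret
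$$\tilde O\big(L\kappa\,\epsilon^{1-d/2}\sqrt T+L^2/(\alpha\epsilon^d)\big).$$
This extends the discretized bound of [FKO+25] to grids of every dimension, up to logarithms in $T/\epsilon$.

## Appendix A. Analysis of the Algorithmic Template

### A.1 Proof of Theorem 5

*The algorithm is well defined.* The function $G_t(p,\cdot)$ is affine, $B$-Lipschitz, and zero at $p$. Let $P$ be a finite $1/(4Bt^2)$-net of $\mathcal Y$. Every $y$ has some $p\in P$ with $G_t(p,y)\le1/(4t^2)$. The minimax theorem therefore gives the required distribution on $P$.

*The potential stays bounded.* For $|x|\le c$, convexity gives $e^x\le\cosh c+x\sinh(c)/c$. Hence $e^{x-c^2/2}\le1+\chi(c)x$. Apply this to each term with $a=\mathrm{br}(p_t)$, taking $c=2^{-j}D_{ab}$. The other terms do not change, so
$$\bar M_t\le\bar M_{t-1}\big(1+G_t(p_t,y_t)\big).$$
Since $\bar M_0=1$, we get $\mathbb E\bar M_T\le\prod_t(1+\frac1{4t^2})<2$. The true instance is independent of the transcript and $\pi\le W\pi_0$, so it satisfies $\mathbb EM_T\le2W$.

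*Regret implies exposure.* Let $w\ge4$ and $\Lambda=\ln(4w^3)$. Suppose that $M_T\le2w$ and $|A|\le w$. Fix $a,b\in A$, and write $Z=Z_{ab}$ and $V=D_{ab}^2N_a$. Since $m_{abj}(T)\le2w$,
$$Z\le2^{-j-1}V+2^j(\Lambda+j)\quad\text{for all }j\ge0.$$
If $Z\ge2\Lambda$, take the largest $j$ with $2^j(\Lambda+j)\le Z/2$. Then $V\ge2^jZ$ and $j+1\le\log_2Z$. Maximality gives $2^j>Z/(4(\Lambda+j+1))$. Therefore
$$Z_{ab}\ge2\Lambda\quad\Longrightarrow\quad D_{ab}^2N_a\ge\frac{Z_{ab}^2}{4(\Lambda+\log_2Z_{ab})}\ge\psi(2Z_{ab}).\tag{6}$$
In particular, if $\mathsf{Reg}_a\ge R\ge2\Lambda$, then $Z_{ab}\ge F_{ab}+R$ for $b=\mathrm{br}(\bar y_a)$, and $a$ is $R$-exposed. So if $U\ge2\Lambda$ and every $\mathsf{Reg}_a$ is at most $U$,
$$\mathsf{SwapReg}\le2\Lambda|A|+X_U,\qquad X_U=\int_{2\Lambda}^U\#\{R\text{-exposed actions}\}\,dR.\tag{7}$$
Conditioning on the transcript and using the exposure bound gives $\mathbb EX_U\le WH_U$, where $H_U=16(\Lambda+\log_2(eU))\ln U$.

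*High probability.* Take $w=4W/\delta$ and $U=Cw\ln w$. Here $C$ is an absolute constant large enough that $U\ge2\Lambda$ and $I(U)\le1/w$. By Markov's inequality, each of the following has probability at most $\delta/4$:
$$M_T>2w,\qquad |A|>w,\qquad\text{some action is $U$-exposed},\qquad X_U>wH_U.\tag{8}$$
Suppose none occurs. Then every $\mathsf{Reg}_a$ is below $U$, and (7) gives $\mathsf{SwapReg}=O(w\log^2w)$.

Now let $b=\mathrm{br}(\bar y_a)\ne a$, so that $Z_{ab}\ge F_{ab}$. If $F_{ab}\ge U$, then $2Z_{ab}\ge F_{ab}+U$, and (6) would make $a$ $U$-exposed. So $F_{ab}<U$. As $a$ is not $U$-exposed, $D_{ab}^2N_a<\psi(2U)\le U^2$.

*Expectation.* Take $w=4WT$ and $U=4T+2\Lambda$. The first two events in (8) have total probability at most $1/(2T)$, and swap regret never exceeds $4T$. By (7),
$$\mathbb E\,\mathsf{SwapReg}\le2+2\Lambda W+WH_U=O(W\log^2(2WT)).\qquad∎$$

### A.2 Efficient implementation

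Suppose $\mathcal Y$ is the unit cube or unit ball of $\mathbb R^m$, and $T$ and $\delta$ are known. This covers Theorems 1 and 2 and the calibration case of Theorem 9. We show that the high-probability bounds can be attained, with failure probability $3\delta$, in time polynomial in $m$, $T$, $1/\delta$ and the number of actions.

The learner draws $k-1$ further instances from $\pi$ and hands the forecaster the unordered sample consisting of these and $\omega$. The forecaster takes $\pi_0$ uniform on the sample. Then $G_t(p,y)=\langle g(p),y-p\rangle$ for a vector $g(p)$ of norm at most $B$ that is computable to any inverse-polynomial accuracy. In Theorem 2(b), testing membership in $A$ is a convex quadratic program.

Step 2 is an expected variational inequality [ZAT+25], which online gradient ascent solves. Let $[q]$ round each coordinate of $q$ toward zero to a multiple of $\gamma$. Run $q_{i+1}=\Pi_{\mathcal Y}(q_i+\eta\,g([q_i]))$ for $J$ steps with the usual step size, and output $[q_i]$ for a uniformly random $i$. For every $y$,
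$$\frac1J\sum_i\langle g([q_i]),\,y-[q_i]\rangle\le B\operatorname{diam}(\mathcal Y)/\sqrt J+B\gamma\sqrt m .$$
Polynomial values of $J$ and $1/\gamma$ make this at most $1/(8T^2)$, which leaves room for the error in computing $g$.

Given the unordered sample, $\omega$ is uniform on it and independent of the transcript. So $\mathbb EM_T\le2$, and the first event in (8) has probability at most $\delta/4$.

The other three events depend only on $\omega$ and the forecasts. For each fixed forecast sequence, their union has $\pi$-probability at most $3\delta/4$. There are at most $(3/\gamma)^{mT}$ forecast sequences. Take $k=O(\delta^{-2}mT\log\frac1{\gamma\delta})$. By Hoeffding's inequality, except with probability $\delta$, the union contains at most a $7\delta/4$ fraction of the sample for all sequences at once. The total failure probability is at most $3\delta$.

## Appendix B. Lower Bounds

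*Proof of Theorem 4(a).* Let the outcomes be fair coins, and put $g=1/(16\sqrt T)$. For $C$ large, $g\le\epsilon_0/4$.

At least $1/(16\epsilon_0)$ indices $i$ have $i+\frac12\in[\frac3{8\epsilon_0},\frac1{2\epsilon_0}]$. For each of them, the spacings with $(i+\frac12)\epsilon\in[\frac12,\frac12+g]$ form a subinterval of $[\epsilon_0,2\epsilon_0]$ of length at least $2g\epsilon_0$. These subintervals are disjoint. So $\epsilon$ lies in one with probability at least $g/(8\epsilon_0)=1/(128R)$.

Fix such an $\epsilon$. The two grid points adjacent to $\frac12$ are at distances $r_0\le r_1$ from it, where $r_0\ge\epsilon/4$ and $r_1^2-r_0^2\le2\epsilon g$. Write $x_t=\frac12+z_t$ and $y_t=(1-s_t)/2$ with $s_t=\pm1$. The loss in round $t$ is $\frac14+z_t^2+z_ts_t$. Hence one of the two adjacent points has total loss at most $T/4+Tr_1^2$.

Put $e_t=|z_t|-r_0\ge0$ and $s_t'=\operatorname{sign}(z_t)s_t$. The $s'_t$ are again independent fair signs, and
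$$\mathsf{Cal}_\epsilon\ge-2\epsilon gT+r_0\sum_ts_t'+\sum_t(e_t^2+e_ts_t').$$
The first sum is at least $\sqrt T$ with probability at least $0.1$. Since $\cosh(2x)\le\exp(2x^2)$, we have $\mathbb E\exp(-2\sum_t(e_t^2+e_ts'_t))\le1$. So the second sum is below $-2$ with probability less than $0.02$. With probability at least $0.08$, therefore, $\mathsf{Cal}_\epsilon\ge\epsilon\sqrt T/8-2\ge R/16$. ∎

*Proof of Theorem 4(b).* Use loss vectors $(b_t,1-b_t)$ with $b_t\in\{0,1\}$.

For the tail bound, let the $b_t$ be fair coins. Whatever the bonuses are, the learner's loss before bonuses is $\mathrm{Binomial}(T,\frac12)$. It is at least $T/2+\sqrt T/2$ with probability at least $0.1$, while some action has loss at most $T/2$. Independently, $|\xi_1-\xi_2|\le1/(4\sqrt T)$ with probability at least $1/(4\sigma\sqrt T)$. On both events the regret is at least $\sqrt T/4$.

For the expectation, draw $q$ uniformly from $[\frac12-\frac\sigma4,\frac12+\frac\sigma4]$, and let the $b_t$ be independent $\mathrm{Bernoulli}(q)$ variables. The actions tie at $q=\theta:=(1+\xi_1-\xi_2)/2$. With probability $7/16$, $|\theta-\frac12|\le\sigma/8$.

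Fix such a $\theta$ and a gap $g\in[\frac1{8\sqrt T},\frac\sigma8]$. Under $q=\theta+g$ and $q=\theta-g$, the laws of the first $\lfloor1/(64g^2)\rfloor$ coins have divergence at most $1/3$. By Pinsker's inequality, in each of these rounds the two probabilities of playing the worse action sum to at least $1/2$. Each such play costs $2g$ in expectation. So the two expected regrets sum to at least $1/(128g)$. Integrating over $g$ against the density $2/\sigma$ gives $\Omega(\sigma^{-1}\log(\sigma^2T))$. ∎

*Proof of Theorem 4(c).* We use the following theorem of [DDFG24]. There is an absolute constant $c_0>0$ such that, if
$$T\le c_0\min\{\exp(c_0\gamma^{-1/6}),\ n/(\gamma^2\log^{12}n)\},$$
an oblivious adversary with payoffs in $[0,1]^n$ forces expected swap regret at least $\gamma T$ on every learner.

Take $\gamma=2\sigma$. For $\sigma\le c/\log^6n$ the second term attains the minimum, and we take the largest permitted $T$. A learner that knows the bonuses is a randomized learner in the unperturbed game. The bonuses change its swap regret by at most $\sigma T$. This leaves $\sigma T=\Omega(n/(\sigma\log^{12}n))$. ∎

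**Dependence on the spacing.** An oblivious adversary can force expected $\ell_1$-calibration error $\Omega(T^{0.54389})$ [DDF+25]. By Cauchy–Schwarz, it forces expected $\ell_2$-calibration error $\Omega(T^{0.0877})$. For announcements in $K_\epsilon$, that error is at most $\mathsf{Cal}_\epsilon+\epsilon^2T$. Taking $\epsilon_0=T^{-1/2}$ shows that the factor $1/\epsilon_0$ in Theorem 1 cannot be replaced by $\epsilon_0^{-0.175}$. We leave the exact exponent open, as well as the exact exponent in Theorem 2(b).
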